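\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\CC}{\mathbb C}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scp}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}

\title{Exact Convergence Conditions for the Primal-Dual Douglas-Rachford Method with an Adjoint Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual Douglas-Rachford method is sometimes run with an approximation of the adjoint operator. Naldi and Schneppe proved that it still converges linearly if both functions in the saddle-point problem are strongly convex, the mismatch is below a threshold and the step size is small. We improve this theorem in two ways. First, we replace its hypothesis by one that is necessary and sufficient. In finite dimensions, for any class of problems defined by strong convexity and smoothness constants, the unchanged method converges linearly on the whole class for suitable parameters if and only if every problem in the class has a fixed point. This includes classes in which one or both functions are not strongly convex. Second, under the original hypothesis we determine the admissible step sizes and relaxation parameters up to the boundary of their range. This range does not collapse when the mismatch approaches the threshold, and the guaranteed rate is linear rather than quadratic in the distance to it.
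\end{abstract}

\section{Motivation}

Let $X$ and $Y$ be real Hilbert spaces, let $A:X\to Y$ be bounded and linear, and let $G$ and $F$ be proper, convex and lower semicontinuous. A standard way of minimizing $G(x)+F(Ax)$ is to solve the system $0\in\partial G(x)+A^*y$, $0\in\partial F^*(y)-Ax$. In tomography, the implemented backprojector is frequently an operator $V^*$ other than $A^*$. The system then turns into
\begin{equation}\label{eq:incl}
0\in\cA u+\cB u,\qquad
\cA=\begin{pmatrix}\partial G&0\\0&\partial F^*\end{pmatrix},\quad
\cB=\begin{pmatrix}0&V^*\\-A&0\end{pmatrix},
\end{equation}
and the primal-dual Douglas-Rachford method \cite{LM,OV}, with step size $\tau>0$ and relaxation parameter $\theta>0$, reads
\begin{equation}\label{eq:method}
\begin{split}
u^k&=\big(\prox_{\tau G}(z_1^k),\ \prox_{\tau F^*}(z_2^k)\big),\\
v^k&=(I+\tau\cB)^{-1}(2u^k-z^k),\\
z^{k+1}&=z^k+\theta(v^k-u^k)=:Tz^k .
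\end{split}
\end{equation}

Put $\delta=\frac12\norm{A-V}$. Naldi and Schneppe \cite[Sec.~4.2]{NS} proved that \eqref{eq:method} converges linearly if $G$ and $F^*$ are strongly convex with constants satisfying $\gamma_G\gamma_{F^*}>\delta^2$. For $\delta>0$, all parameters covered by their theorem satisfy
\begin{equation}\label{eq:old}
\theta<2-\frac{2\tau}{c_*},\quad\text{where $c_*>0$ solves}\quad
\Big(c_*+\frac1{\gamma_G}\Big)\Big(c_*+\frac1{\gamma_{F^*}}\Big)=\frac1{\delta^2}.
\end{equation}
They ask whether convergence can be obtained when the two functions are not both strongly convex. The next two examples, which follow from our results, show how much room there is in both directions.

\begin{example}
Let $X$ and $Y$ be finite-dimensional, let $G$ be $1$-strongly convex with a $4$-Lipschitz gradient, and let $F$ be arbitrary. Then $\cA+\cB$ need not be monotone, however small the mismatch is. Nevertheless, \eqref{eq:method} converges linearly with $\tau=\frac12$ and $\theta=1$ as soon as
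\[
\scp{A^*y}{V^*y}>\tfrac35\norm{A^*y}\norm{V^*y}\qquad\text{for all }y\ne0 .
\]
This allows angles of about $53^\circ$ between $A^*y$ and $V^*y$. If the inequality fails, some problem of this type has no fixed point.
\end{example}

\begin{example}
Let $\gamma_G=\gamma_{F^*}=1$, $\delta=0.99$ and $\theta=1$. Condition \eqref{eq:old} requires $\tau<1/198$. The method in fact converges for all $\tau<100/198$, and this bound cannot be increased.
\end{example}

Our first result, Theorem~\ref{thm:general} with Corollary~\ref{cor:equiv}, treats every class of problems given by strong convexity and smoothness constants, where the former may vanish and the latter may be infinite. In finite dimensions, the only obstruction to linear convergence on such a class is a problem without a fixed point. Apart from two limiting cases, the step size is explicit and independent of $A$ and $V$. Our second result, Theorems~\ref{thm:large} and~\ref{thm:sharp}, keeps the hypothesis of \cite{NS} and replaces \eqref{eq:old} by the sharp condition
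\begin{equation}\label{eq:new}
\theta<2-\tau\Big(\mu+\frac{\delta^2}{\mu}\Big),\qquad \mu=\min\{\gamma_G,\gamma_{F^*},\delta\}.
\end{equation}

Other primal-dual methods with a mismatch are analyzed in \cite{LS,CCPS,PR}. Sufficient conditions for Douglas-Rachford splitting with nonmonotone operators are given in \cite{DP,EPLP,Al}. For an exact adjoint, it is known that smoothness and rank conditions can take the place of strong convexity, see \cite{DBGLD}.

The work closest to our second result is that of Nilsson, \AA kerman and Giselsson \cite{NAG}, continued in \cite{Sa}. They show that the two resolvents may have different step sizes if one operator is a subdifferential. Applied to $\cA-\delta I$ and $\cB+\delta I$ with step sizes $\tau/(1\pm\tau\delta)$, their theorem yields weak convergence in the range \eqref{eq:new} when $\mu=\delta$. The new part of \eqref{eq:new} is the case $\mu<\delta$, in which no scalar shift is guaranteed to make both operators monotone.

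Our proofs use the method of integral quadratic constraints and its homotopy argument \cite{MR}, which was brought to optimization in \cite{LRP}. We also use Zames-Falb multipliers \cite{ZF} and their exponentially weighted version \cite{BLR}. The new ingredients are the inequalities in Lemmas~\ref{lem:transfer} and~\ref{lem:mult}. Both exploit that $\cB$ has zero diagonal blocks, so that a phase shift in the primal variable can be cancelled by an opposite one in the dual variable.

Section~\ref{sec:fixed} derives a condition that is necessary for the existence of fixed points throughout a class. Section~\ref{sec:conv} shows that this condition implies linear convergence and then determines the parameter range in the strongly convex case. Section~\ref{sec:concl} sums up.

\paragraph{Notation}
We assume $X,Y\neq\{0\}$ and write $\cH=X\times Y$. The subscripts $1$ and $2$ denote components in $X$ and $Y$. Note that $\norm\cB=\max\{\norm A,\norm V\}$. Linear operators are extended to the complexified spaces, whose inner products are conjugate-linear in the first argument. A Hermitian form is a map $w\mapsto\scp w{Mw}$ with $M$ bounded and self-adjoint. Integrals are taken over the unit circle with its normalized measure. Exchanging $(X,G,A,V)$ and $(Y,F^*,-V^*,-A^*)$ only swaps the two components in \eqref{eq:method} and preserves $\delta$.

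\section{Fixed Point Properties}\label{sec:fixed}

\subsection{Problem Classes}

Suppose that $I+\tau\cB$ is invertible. Then $Tz=z$ means $u=v$ in \eqref{eq:method}. Hence the fixed points of $T$ are the points $\hat z=\hat u-\tau\cB\hat u$ for which $\hat u$ solves \eqref{eq:incl}, as in \cite[Lemma~2.1]{NS}.

Let $0\le\gamma\le L\le\infty$ with $\gamma<\infty$ and $L>0$. We denote by $\cF(\gamma,L)$ the proper, lower semicontinuous, $\gamma$-strongly convex functions which, if $L<\infty$, have an $L$-Lipschitz gradient. Thus $\cF(0,\infty)$ contains all proper, lower semicontinuous convex functions. Set
\[
m=\frac{\gamma L}{\gamma+L},\qquad n=\frac1{\gamma+L},\qquad
q_{m,n}(u,a)=\re\scp ua-m\norm u^2-n\norm a^2,
\]
with $m=\gamma$ and $n=0$ if $L=\infty$. Then $4mn\le1$. If $a,a'$ are subgradients at $u,u'$ of a function in $\cF(\gamma,L)$, then
\begin{equation}\label{eq:sector}
q_{m,n}(u-u',a-a')\ge0 .
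\end{equation}
For $L=\infty$ this is strong monotonicity. For $L<\infty$ it is the Baillon-Haddad theorem \cite[Cor.~18.17]{BC}, applied after subtracting $\frac\gamma2\norm\cdot^2$.

We fix $A$, $V$ and a class $\cP=\cF(\gamma_G,L_G)\times\cF(\gamma_{F^*},L_{F^*})$ of pairs $(G,F^*)$. The corresponding constants and forms are denoted by $m_G,n_G,q_G$ and $m_{F^*},n_{F^*},q_{F^*}$. Let
\[
\Phi_1(x,y)=q_G(x,-V^*y),\qquad \Phi_2(x,y)=q_{F^*}(y,Ax).
\]
The condition that will govern convergence is the following:
\begin{equation}\label{eq:C}\tag{C}
\text{there are }t,\epsilon_0>0\text{ with }\ \Phi_1(u)+t\Phi_2(u)\le-\epsilon_0\norm u^2\ \text{ for all }u\in\cH .
\end{equation}
Written out, it asks that the quadratic form
\begin{equation}\label{eq:Cexp}
m_G\norm x^2+n_G\norm{V^*y}^2+t\,m_{F^*}\norm y^2+t\,n_{F^*}\norm{Ax}^2+\scp{(V-tA)x}y
\end{equation}
be coercive for some $t>0$. By splitting into real and imaginary parts, \eqref{eq:C} extends to complex $u$.

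\subsection{Existence}

We need a classical fact about pairs of quadratic forms.

\begin{proposition}[Yuan \cite{Yuan}]\label{prop:yuan}
Let $M_1,M_2$ be real symmetric matrices such that $\max\{u^TM_1u,u^TM_2u\}\ge0$ for all $u$. Then some convex combination of $M_1$ and $M_2$ is positive semidefinite.
\end{proposition}

The next argument is modelled on the exactness of diagonal scalings for two uncertainty blocks in robust control \cite{PD}.

\begin{theorem}\label{thm:nec}
Let $\dim\cH<\infty$. Then \eqref{eq:C} is equivalent to
\begin{equation}\label{eq:pointwise}
\min\{\Phi_1(u),\Phi_2(u)\}<0\qquad\text{for all }u\neq0 .
\end{equation}
If it fails, there is a pair $(G,F^*)\in\cP$ for which \eqref{eq:incl} has no solution.
\end{theorem}

\begin{proof}
Clearly \eqref{eq:C} implies \eqref{eq:pointwise}. Conversely, \eqref{eq:pointwise} and compactness give $\min\{\Phi_1,\Phi_2\}\le-\epsilon\norm\cdot^2$ for some $\epsilon>0$. By Proposition~\ref{prop:yuan}, applied to $-\Phi_i-\epsilon\norm\cdot^2$, a convex combination of $\Phi_1$ and $\Phi_2$ is negative definite. After a small perturbation both weights are positive, which gives \eqref{eq:C}.

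Now let $u\ne0$ satisfy $\Phi_1(u)\ge0$ and $\Phi_2(u)\ge0$. Put $a=-\cB u$ and $z=u+a$. Consider one component $i$, with class $\cF(\gamma,L)$, and write $[\frac1{1+L},\frac1{1+\gamma}]=[c-r,c+r]$. Then
\[
r^2\norm{z_i}^2-\norm{u_i-cz_i}^2=\Big\langle u_i-\frac{z_i}{1+L},\ \frac{z_i}{1+\gamma}-u_i\Big\rangle
\]
is a positive multiple of $q_{m,n}(u_i,a_i)=\Phi_i(u)\ge0$. Hence there is a symmetric map $R$ with $\norm R\le r$ and $Rz_i=u_i-cz_i$, namely a multiple of a reflection or of the identity.

The symmetric map $J_i=cI+R$ sends $z_i$ to $u_i$, and its eigenvalues $\lambda_j$ lie in $[\frac1{1+L},\frac1{1+\gamma}]$. It is the proximal map of the function that equals $\frac12\sum_j(\lambda_j^{-1}-1)x_j^2$ in an orthonormal eigenbasis, where $\lambda_j=0$ stands for the constraint $x_j=0$. This function belongs to $\cF(\gamma,L)$.

For the resulting pair in $\cP$, the resolvent of $\cA$ is $J=\diag(J_1,J_2)$. The range of $\cA+\cB$ is therefore the range of $I-J+\cB J$. This matrix annihilates $z$, and $z\ne0$ because $Jz=u$. So its range misses some vector $e$. Subtracting $\scp{e_1}\cdot$ from $G$ and $\scp{e_2}\cdot$ from $F^*$ gives a pair in $\cP$ without a solution.
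\end{proof}

\begin{example}\label{ex:old}
The hypothesis $\gamma_G\gamma_{F^*}>\delta^2$ of \cite{NS} says that \eqref{eq:Cexp} is coercive for $L_G=L_{F^*}=\infty$ and $t=1$.
\end{example}

\begin{example}[One strongly convex function]\label{ex:angle}
Let $\dim\cH<\infty$ and $\cP=\cF(\gamma,L)\times\cF(0,\infty)$ with $0<\gamma\le L<\infty$. The inequality $\Phi_1(x,y)\ge0$ says that $x$ lies in the ball with center $-\frac12(\frac1\gamma+\frac1L)V^*y$ and radius $\frac12(\frac1\gamma-\frac1L)\norm{V^*y}$. Maximizing $\Phi_2(x,y)=\scp x{A^*y}$ over this ball, we find that \eqref{eq:C} is equivalent to
\[
\scp{A^*y}{V^*y}>\frac{L-\gamma}{L+\gamma}\,\norm{A^*y}\norm{V^*y}\qquad\text{for all }y\ne0 .
\]
If instead $G$ is arbitrary and $F^*\in\cF(\gamma,L)$, the same criterion holds with $Ax$ and $Vx$, $x\ne0$, in place of $A^*y$ and $V^*y$.
\end{example}

\begin{example}[No strongly convex function]
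Let $\gamma_G=\gamma_{F^*}=0$, let $L_G,L_{F^*}<\infty$, and let $A$ and $V$ be invertible. Then \eqref{eq:Cexp} with $t=1$ is coercive if $\delta^2L_GL_{F^*}\norm{A^{-1}}^2\norm{V^{-1}}^2<1$.
\end{example}

\section{Convergence of the Method with an Adjoint Mismatch}\label{sec:conv}

We first separate the linear part of \eqref{eq:method} from the proximal maps and describe it in the frequency domain. We then prove the two convergence theorems and discuss the parameters.

Multiplying $G$, $F^*$, $A$ and $V$ by $\tau$ reduces \eqref{eq:method} to the case $\tau=1$. This multiplies $\gamma$, $L$, $m$, $\delta$ and $\Phi_i$ by $\tau$ and divides $n$ by $\tau$. \emph{All lemmas and proofs in this section use this normalization.}

\subsection{Frequency Domain Interpretation}

Let $\theta\in(0,2)$, let $I+\cB$ be invertible, and put
\[
\kappa=1-\tfrac\theta2,\qquad b=1+\kappa .
\]
To a pair $w=(u,a)\in\cH^2$ we attach the vectors
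\[
z=u+a,\qquad v=(I+\cB)^{-1}(u-a),\qquad g=-\cB v=(-V^*v_2,\,Av_1).
\]
Then $u-a=v-g$ and $\norm z\le\sqrt2\norm w$. We call a sequence $(w^k)_{k\ge0}$ a \emph{trajectory} if
\begin{equation}\label{eq:traj}
z^{k+1}=\kappa z^k+(1-\kappa)(v^k+g^k).
\end{equation}
Since $2(v-u)=v+g-z$, the runs of \eqref{eq:method} are exactly the trajectories with $a^k\in\cA u^k$. For complex $w$ and $|\zeta|\ge1$ let
\[
e_\zeta(w)=(\zeta-\kappa)z-(1-\kappa)(v+g),\qquad f=f(\zeta)=\frac{\zeta-1}{2(\zeta-\kappa)} .
\]
We call $w$ a \emph{$\zeta$-mode} if $e_\zeta(w)=0$.

\begin{lemma}\label{lem:modes}
Let $|\zeta|\ge1$.
\begin{enumerate}
\item[(a)] We have $|f|\le1/b$ and $\re f\ge b|f|^2$. The latter is an equality if $|\zeta|=1$.
\item[(b)] Every $\zeta$-mode satisfies
\[
u=v-f(v+g),\qquad a=g-f(v+g),\qquad \norm w^2\le(1+\norm\cB^2)\norm v^2 .
\]
\item[(c)] Let $0<\epsilon\le K$, and let $Q$ be a Hermitian form such that
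\begin{equation}\label{eq:FDI}
|Q(w)|\le K\norm w^2\ \text{ for all }w,\qquad Q(w)\le-\epsilon\norm w^2\ \text{ for all $\zeta$-modes }w .
\end{equation}
Then $Q(w)+\epsilon\norm w^2\le\frac{4\sqrt2K}\theta\norm w\norm{e_\zeta(w)}$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $\zeta=1$ is trivial. Otherwise $1/f=2+\theta/(\zeta-1)$, and $\re\frac1{\zeta-1}\ge-\frac12$ with equality on the unit circle. So $\re(1/f)\ge b$, with equality on the circle.

(b) A mode satisfies $u+a=(1-2f)(v+g)$ and $u-a=v-g$. This gives the formulas. The estimate follows from the parallelogram identity, since $|1-2f|=\frac{1-\kappa}{|\zeta-\kappa|}\le1$.

(c) Subtracting $e_\zeta(w)/(2(\zeta-\kappa))$ from both $u$ and $a$ produces a mode. The orthogonal projection $w'$ of $w$ onto the closed subspace of modes therefore satisfies $\norm{w-w'}\le\frac{\sqrt2}\theta\norm{e_\zeta(w)}$. The form $Q+\epsilon\norm\cdot^2$ has norm at most $2K$ and is nonpositive at $w'$. So its value at $w$ is at most $2K\norm{w+w'}\norm{w-w'}\le4K\norm w\norm{w-w'}$.
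\end{proof}

\begin{lemma}\label{lem:energy}
Let $Q_\zeta$, $|\zeta|=1$, be a continuous family of Hermitian forms satisfying \eqref{eq:FDI} with common constants $0<\epsilon\le K$. Let $\eta=\frac{\theta\epsilon}{20K}$ and $\rho\in[1-\eta,1]$. Consider a trajectory with $W^2:=\sum_k\rho^{-2k}\norm{w^k}^2<\infty$, and put $\tilde w(\zeta)=\sum_k(\rho\zeta)^{-k}w^k$. If
\begin{equation}\label{eq:IQC}
\int Q_\zeta(\tilde w(\zeta))\ge-K(1-\rho)W^2,
\end{equation}
then $W\le\norm{w^0}/\eta$.
\end{lemma}

\begin{proof}
Transforming \eqref{eq:traj} gives $e_\zeta(\tilde w)=\zeta\big((1-\rho)\tilde z+\rho z^0\big)$ almost everywhere. We integrate the inequality of Lemma~\ref{lem:modes}(c) and use Parseval's identity and \eqref{eq:IQC}. This gives
\[
\epsilon W^2\le K(1-\rho)W^2+\frac{8K}\theta\Big((1-\rho)W^2+W\norm{w^0}\Big)
\le\frac\epsilon2W^2+\frac{8K}\theta W\norm{w^0},
\]
because $K+8K/\theta\le10K/\theta$. Hence $W\le\frac{16K}{\theta\epsilon}\norm{w^0}$.
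\end{proof}

\subsection{Linear Convergence without Strong Convexity}

Inequality \eqref{eq:sector} concerns $(u,a)$, whereas \eqref{eq:C} concerns $(v,g)$. The following lemma passes from one pair to the other without weakening $m$ and $n$. The price is a pair of complex factors, and these depend on $m$ and $n$ only through $m-n$.

\begin{lemma}\label{lem:transfer}
Let $h>0$ and $m,n\ge0$ satisfy $4mn\le1$ and $m-n=\frac12(h-\frac1h)$. Let $f\in\CC$ satisfy $\re f\ge\frac32|f|^2$, and put
\[
\alpha=1-f+f/h,\qquad\beta=1-f+fh .
\]
Then $|\alpha|,|\beta|\ge\frac13$. Moreover, for all vectors $v,g$ of a complex Hilbert space, $u=v-f(v+g)$ and $a=g-f(v+g)$ satisfy
\begin{equation}\label{eq:transfer}
q_{m,n}(u,a)\le(1-|f|^2)\,q_{m,n}(\alpha v,\beta g).
\end{equation}
\end{lemma}

\begin{proof}
Exchanging $v\leftrightarrow g$, $m\leftrightarrow n$ and $h\leftrightarrow1/h$, we may assume $h\le1$. Since $\re f\ge0$ and $|f|\le\frac23$, we have $|\alpha|\ge1$ and $|\beta|\ge\frac13$. Write $N=|f|^2$, $u'=\alpha v$ and $a'=\beta g$.

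Inequality \eqref{eq:transfer} is affine in $(m,n)$. For fixed $h$, this point lies on the segment from $(\frac h2,\frac1{2h})$ to $(0,\frac{1-h^2}{2h})$. So it suffices to treat the two endpoints. There $q_{m,n}(u,a)$ is a positive multiple of
\[
-\norm{a-hu}^2\qquad\text{and}\qquad h^2\norm{u+ha}^2-\norm{a-hu}^2,
\]
respectively. Comparing the coefficients of $v$ and $g$ shows that
\begin{align}
a-hu&=a'-hu'=:r,\label{eq:id1}\\
\alpha\beta\,h(u+ha)&=(1-2f)\,h(u'+ha')-(1-h^2)f^2r.\label{eq:id2}
\end{align}
Identity \eqref{eq:id1} settles the first endpoint.

For the second, note that $\alpha\beta=1+\frac{(1-h)^2}hf(1-f)$ and $\re(f-f^2)\ge\re f-N\ge0$. Hence $|\alpha\beta|\ge1$. Also $|1-2f|^2\le1-2N\le(1-N)^2$. Thus \eqref{eq:id2} gives
\[
h\norm{u+ha}\le(1-N)\,h\norm{u'+ha'}+N\norm r .
\]
By convexity of the square,
\[
h^2\norm{u+ha}^2-\norm r^2\le(1-N)\big(h^2\norm{u'+ha'}^2-\norm r^2\big).\qedhere
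\]
\end{proof}

We now choose the step size so that the primal and the dual component produce the same two factors in opposite order.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:C} and let $\theta\in(0,1]$. Take
\begin{equation}\label{eq:tau}
\tau=\sqrt{\frac{n_G+n_{F^*}}{m_G+m_{F^*}}}
\end{equation}
if numerator and denominator are positive. Take any sufficiently small $\tau$ if the numerator vanishes, and any sufficiently large $\tau$ if the denominator vanishes.

If $\dim\cH<\infty$, $L_G=\infty$ or $L_{F^*}=\infty$, then $I+\tau\cB$ is invertible. Whenever it is invertible, there are $C>0$ and $\rho_0<1$ such that, for every $(G,F^*)\in\cP$, the inclusion \eqref{eq:incl} has a unique solution $\hat u$, and every run of \eqref{eq:method} satisfies
\[
\norm{u^k-\hat u}\le\norm{z^k-\hat z}\le C\rho_0^k\norm{z^0-\hat z}.
\]
\end{theorem}

\begin{proof}
Numerator and denominator cannot both vanish, since \eqref{eq:Cexp} would then be zero for $y=0$.

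\emph{Step 1: a linear reference problem.} In the case \eqref{eq:tau}, the normalized constants satisfy
\[
m_G-n_G=n_{F^*}-m_{F^*}=\tfrac12\big(h-\tfrac1h\big)
\]
for some $h>0$. As $4mn\le1$, this forces $m_G,n_{F^*}\le\frac h2$ and $n_G,m_{F^*}\le\frac1{2h}$. In the two limiting cases we take $h=1$, and the same bounds hold by the choice of $\tau$. Let
\[
D=\diag(hI,h^{-1}I),\qquad Q(w)=q_G(u_1,a_1)+t\,q_{F^*}(u_2,a_2).
\]
The bounds give $Q(u,Du)\ge0$ for all $u$, while \eqref{eq:C} says that $u\mapsto-Q(u,-\cB u)$ is coercive. Hence $D+\cB$ is bounded below, and it is invertible if $\dim\cH<\infty$.

If $L_G=\infty$, the same argument shows that $\diag(sI,h^{-1}I)+\cB$ is bounded below for all $s\ge h$. It is invertible for large $s$, since its Schur complement is $sI+hV^*A$. By the method of continuity it is invertible for $s=h$. The case $L_{F^*}=\infty$ is symmetric. Finally, $I+\cB=D^{-1/2}(D+\cB)D^{-1/2}$, which proves the first assertion.

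\emph{Step 2: $Q$ satisfies \eqref{eq:FDI} uniformly for $|\zeta|\ge1$.} Let $w$ be a $\zeta$-mode. In the case \eqref{eq:tau} we apply Lemma~\ref{lem:transfer}, which is possible because $b\ge\frac32$. We use it with $h$ in the first component and with $1/h$ in the second, and obtain
\begin{align*}
Q(w)&\le(1-|f|^2)\big(q_G(\alpha v_1,-\beta V^*v_2)+t\,q_{F^*}(\beta v_2,\alpha Av_1)\big)\\
&=(1-|f|^2)\,(\Phi_1+t\Phi_2)(\alpha v_1,\beta v_2)\le-\tfrac5{81}\tau\epsilon_0\norm v^2 .
\end{align*}
Here $\epsilon_0$ is the constant in \eqref{eq:C} before normalization.

In the limiting cases put $r=f(v+g)$. Lemma~\ref{lem:modes} gives $\re\scp{u_i}{a_i}\le\re\scp{v_i}{g_i}-\kappa\norm{r_i}^2$. Therefore
\begin{align*}
q_{m,n}(u_i,a_i)&\le q_{m,n}(v_i,g_i)+2\re\scp{mv_i+ng_i}{r_i}-\kappa\norm{r_i}^2\\
&\le q_{m,n}(v_i,g_i)+\kappa^{-1}\norm{mv_i+ng_i}^2 .
\end{align*}
Recall that $m$ and $\cB$ carry a factor $\tau$, and $n$ a factor $1/\tau$. So, with $C_1$ independent of $\tau$ and $\zeta$, we get $Q(w)\le(C_1\tau^2-\tau\epsilon_0)\norm v^2$ if $n_G=n_{F^*}=0$, and $Q(w)\le(C_1-\tau\epsilon_0)\norm v^2$ if $m_G=m_{F^*}=0$. These coefficients are negative for small and large $\tau$, respectively. In all cases, Lemma~\ref{lem:modes}(b) now yields \eqref{eq:FDI}.

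\emph{Step 3: the reference problem is stable.} Let $T_D$ be the linear map obtained from $T$ by replacing $\cA$ with $D$. For $w=(u,Du)$ we have $Q(w)\ge0$ and $e_\zeta(w)=(\zeta-T_D)z$. By Lemma~\ref{lem:modes}(c), $\zeta-T_D$ is bounded below for all $|\zeta|\ge1$. A spectral value of maximal modulus is an approximate eigenvalue, so $T_D$ has spectral radius less than one.

\emph{Step 4: contraction.} Let $(w^k)$ be the difference of two runs of \eqref{eq:method}. It is a trajectory, and $Q(w^k)\ge0$ by \eqref{eq:sector}. Keep $w^0,\dots,w^p$ and continue from $z^{p+1}$ with the reference problem. The new trajectory is square summable, and $Q$ is nonnegative on all its terms. By Parseval's identity, \eqref{eq:IQC} holds for it with $\rho=1$.

Applying Lemma~\ref{lem:energy} and letting $p\to\infty$ gives $\sum_k\norm{w^k}^2\le\eta^{-2}\norm{w^0}^2$. The same holds from every starting index. So the tails $E_k=\sum_{j\ge k}\norm{w^j}^2$ satisfy $E_{k+1}\le(1-\eta^2)E_k$. Monotonicity of $\cA$ gives $\norm{w^0}\le\norm{z^0}$, and we conclude that
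\[
\norm{T^kz-T^kz'}\le\sqrt2\,\eta^{-1}(1-\eta^2)^{k/2}\norm{z-z'}\qquad\text{for all }z,z'\in\cH .
\]
Thus a power of $T$ is a contraction, and $T$ has a unique fixed point. The remaining claim follows because proximal maps are nonexpansive.
\end{proof}

\begin{corollary}\label{cor:equiv}
Let $\dim\cH<\infty$. For every $A$, $V$ and $\cP$, the following are equivalent.
\begin{enumerate}
\item[(i)] The inclusion \eqref{eq:incl} has a solution for every $(G,F^*)\in\cP$.
\item[(ii)] Condition \eqref{eq:C} holds.
\item[(iii)] There are $\tau,\theta>0$ such that \eqref{eq:method} is well defined and $(z^k)$ converges linearly for every $(G,F^*)\in\cP$ and every $z^0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:nec} gives (i)$\Rightarrow$(ii), and Theorem~\ref{thm:general} gives (ii)$\Rightarrow$(iii). The limit in (iii) is a fixed point of the continuous map $T$, which gives (i).
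\end{proof}

In Example~\ref{ex:angle}, formula \eqref{eq:tau} becomes $\tau=1/\sqrt{\gamma L}$. This is the step size known from the monotone theory \cite{GB}.

\subsection{Linear Convergence with Large Step Sizes}

We return to the setting of \cite{NS}, for which Theorem~\ref{thm:general} only provides small step sizes. To reach larger ones, we compare subgradients at different iterations. In the frequency domain this corresponds to the multipliers $f$, $\bar f$ and $\chi=(1-\zeta)/\theta$.

\begin{lemma}\label{lem:mult}
Let $c_1\ge c_2>0$ satisfy $c_1+c_2\le2\kappa$ and $c_1c_2>\delta^2$. There are functions $\Pi_1,\Pi_2$ on the unit circle with the following properties. Each $\Pi_i-1$ is a linear combination of $\chi$, $f$ and $\bar f$ with nonnegative coefficients of sum at most $5$, and the forms
\[
Q_\zeta(w)=\sum_{i=1}^2\re\big(\Pi_i(\zeta)\scp{u_i}{a_i-c_iu_i}\big)
\]
satisfy \eqref{eq:FDI} with
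\[
K=\frac{30}\theta,\qquad\epsilon=\frac{c_2}{1+\norm\cB^2}\Big(1-\frac\delta{\sqrt{c_1c_2}}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the multipliers.} Write $c_1=s+d$ and $c_2=s-d$, so that $0\le d<s\le\kappa<1$. Define
\begin{gather*}
\nu=\max\{0,\ b^2d(1-c_2)-2s(1-\kappa)\},\\
\pi_2=\frac\nu{2\kappa b},\qquad\pi_1=2s+\kappa d-b\pi_2,\qquad\pi_3=bd-\kappa\pi_2,\\
\Pi_1=1+(2s+d)\chi,\qquad\Pi_2=1+\pi_1\chi+\pi_2\bar f+\pi_3f .
\end{gather*}
From $\nu\le b^2d$ we get $\pi_3\ge0$. From $b^2-2(1-\kappa)\le4\kappa$ we get $\nu\le4\kappa s$ and hence $\pi_1\ge0$. Furthermore,
\[
\pi_1+\pi_2-\pi_3=2s-d,\qquad\pi_1+\pi_2+\pi_3\le2s-d+2bd\le5 .
\]
Since $1$, $|f|$ and $|\chi|$ are at most $2/\theta$, we have $|\Pi_i|\le12/\theta$. Together with $c_i\le2$ this gives $|Q_\zeta(w)|\le K\norm w^2$.

\emph{Step 2: one inequality for each component.} Let $w$ be a $\zeta$-mode with $|\zeta|=1$. Put $N=|f|^2\in[0,b^{-2}]$ and
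\begin{gather*}
S_1=1+df,\qquad S_2=1+d\bar f,\\
\ell_1=c_1-dbN,\qquad\ell_2=c_2+\big((1+2\kappa)db-\nu\big)N .
\end{gather*}
We claim that
\begin{equation}\label{eq:block}
\re\big(S_i\scp{v_i}{g_i}\big)-\re\big(\Pi_i\scp{u_i}{a_i-c_iu_i}\big)\ge\ell_i\norm{v_i}^2 .
\end{equation}
For $\zeta=1$ this is an equality. Otherwise let $\omega=1/f-1=1-1/\chi$. Lemma~\ref{lem:modes} gives $\re\omega=\kappa$, $\re f=bN$ and
\[
g=\omega v-(1+\omega)u,\qquad a=(\omega-1)v-\omega u .
\]
So the left side of \eqref{eq:block} equals $P_i\norm{v_i}^2+R_i\norm{u_i}^2-\re(Z_i\scp{u_i}{v_i})$, where
\[
P_i=\re(S_i\omega),\qquad R_i=\re\big(\Pi_i(\omega+c_i)\big),\qquad Z_i=\bar S_i(1+\bar\omega)-\Pi_i(1-\omega).
\]
To evaluate these coefficients we use
\[
\chi\omega=\chi-1,\qquad f\omega=1-f,\qquad\bar f\omega=(1+2\kappa)\bar f-1,
\]
as well as $\re\chi=(1-\kappa)|1-\omega|^{-2}\ge(1-\kappa)N$. For the first component,
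\[
P_1=\kappa-s+\ell_1,\qquad Z_1=2(\kappa-s),\qquad R_1=\kappa-s+(2s+d)(1+c_1)\re\chi .
\]
Hence the left side of \eqref{eq:block} is at least $\ell_1\norm{v_1}^2+(\kappa-s)\norm{u_1-v_1}^2$. For the second component,
\begin{align*}
P_2&=\kappa-s+\nu N+\ell_2,\\
Z_2&=2(\kappa-s)+2(bd-\pi_3)f+2\kappa\pi_2\bar f=2(\kappa-s+\nu N),\\
R_2&=\kappa-s+\pi_1(1+c_2)\re\chi+bN\big(\pi_2(1+2\kappa+c_2)-\pi_3(1-c_2)\big)\\
&\ge\kappa-s+N\big((2s+\kappa d)(1+c_2)(1-\kappa)-b^2d(1-c_2)+4\kappa b\pi_2\big)\\
&\ge\kappa-s+\nu N .
\end{align*}
The last step uses $4\kappa b\pi_2=2\nu$ and the definition of $\nu$. So the left side of \eqref{eq:block} is at least $\ell_2\norm{v_2}^2+(\kappa-s+\nu N)\norm{u_2-v_2}^2$, and the claim follows.

\emph{Step 3: the product $\ell_1\ell_2$.} As a function of $N$, $\ell_1$ is nonincreasing. Since $\nu\le b^2d$, $\ell_2$ is nondecreasing. Both are at least $c_2$ on $[0,b^{-2}]$. We show that
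\begin{equation}\label{eq:prod}
\ell_1\ell_2\ge c_1c_2|S_1|^2=c_1c_2\big(1+(2db+d^2)N\big).
\end{equation}
The difference of the two sides is concave in $N$ and vanishes at $N=0$. It therefore suffices to take $N=b^{-2}$. With $\sigma=1+d/b$ and $\xi=(\kappa-s)/b\in[0,1)$ we then have
\[
|S_1|^2=\sigma^2,\qquad\ell_1=s\sigma+d\xi,\qquad\ell_2=\ell_1-\nu/b^2 .
\]
Using $b\le2$ and $d-s/2\le d^2/s$, we estimate
\begin{align*}
d(1-c_2)-\frac{2s(1-\kappa)}{b^2}&\le d(\kappa-s)+d^2+(1-\kappa)\Big(d-\frac s2\Big)\\
&\le bd\xi+\frac{d^2}s(1-b\xi)\le2d\xi+\frac{d^2}s(\sigma-\xi).
\end{align*}
The last expression is nonnegative, so it bounds $\nu/b^2$. As $\ell_1\le s(\sigma+\xi)$, we obtain
\[
\ell_1\ell_2\ge(s\sigma+d\xi)(s\sigma-d\xi)-d^2(\sigma^2-\xi^2)=(s^2-d^2)\sigma^2 .
\]
This proves \eqref{eq:prod}.

\emph{Step 4: the mismatch.} Since $S_2=\bar S_1$, inequality \eqref{eq:prod} gives
\begin{align*}
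\sum_i\re\big(S_i\scp{v_i}{g_i}\big)&=\re\big(S_1\scp{(A-V)v_1}{v_2}\big)\\
&\le2\delta|S_1|\norm{v_1}\norm{v_2}\le\frac\delta{\sqrt{c_1c_2}}\sum_i\ell_i\norm{v_i}^2 .
\end{align*}
Combining this with \eqref{eq:block} yields $Q_\zeta(w)\le-c_2(1-\delta/\sqrt{c_1c_2})\norm v^2$. Lemma~\ref{lem:modes}(b) finishes the proof.
\end{proof}

\begin{theorem}\label{thm:large}
Let $G$ and $F^*$ be strongly convex with constants $\gamma_G$ and $\gamma_{F^*}$. Let $\tau>0$, $\mu_G\in(0,\gamma_G]$ and $\mu_{F^*}\in(0,\gamma_{F^*}]$ satisfy
\[
\mu_G\mu_{F^*}>\delta^2\qquad\text{and}\qquad0<\theta\le2-\tau(\mu_G+\mu_{F^*}).
\]
Then \eqref{eq:method} is well defined, \eqref{eq:incl} has a unique solution $\hat u$, and
\[
\norm{u^k-\hat u}\le\frac{(1-\eta)^k}\eta\norm{z^0-\hat z},\qquad
\eta=\frac{\theta^2\tau\min\{\mu_G,\mu_{F^*}\}}{600\,(1+\tau^2\norm\cB^2)}\Big(1-\frac\delta{\sqrt{\mu_G\mu_{F^*}}}\Big).
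\]
\end{theorem}

\begin{proof}
Let $c_1,c_2$ be the normalized values of $\mu_G,\mu_{F^*}$. By symmetry we may assume $c_1\ge c_2$. We have $\scp{\cB v}v\ge-\delta\norm v^2$ and $\delta<\sqrt{c_1c_2}\le\kappa<1$, so $I+\cB$ is invertible. Lemma~\ref{lem:mult} applies, and $\eta$ is the constant of Lemma~\ref{lem:energy}. Put $\rho=1-\eta$.

A unique solution $\hat u=(\hat x,\hat y)$ exists by Example~\ref{ex:old} and Theorem~\ref{thm:general}. We replace $G$ by $G(\hat x+\cdot)-G(\hat x)+\scp{V^*\hat y}\cdot$ and $F^*$ by $F^*(\hat y+\cdot)-F^*(\hat y)-\scp{A\hat x}\cdot$. This translates the iteration so that $\hat u=\hat z=0$. Along every run, monotonicity then gives $\norm{w^k}\le\norm{z^k}$.

\emph{Step 1: every run with $W<\infty$ satisfies $W\le\norm{w^0}/\eta$.} We have to verify \eqref{eq:IQC}. Fix $i$, and let $\varphi$ be $G-\frac{c_1}2\norm\cdot^2$ or $F^*-\frac{c_2}2\norm\cdot^2$ accordingly. This function is convex with minimum $\varphi(0)=0$, so $\varphi\ge0$ and $\varphi^*\ge0$. Moreover, $r^k=a_i^k-c_iu_i^k\in\partial\varphi(u_i^k)$. For $j\in\mathbb Z$ let
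\[
\Gamma_j=\int\zeta^j\scp{\tilde u_i}{\tilde r}=\sum_{k\ge\max\{0,-j\}}\rho^{-2k-j}\scp{u_i^k}{r^{k+j}} .
\]
We apply the Fenchel-Young inequality to each term. It is an equality for $j=0$, and hence
\[
\Gamma_j\le\rho^{-j}\sum_k\rho^{-2k}\varphi(u_i^k)+\rho^{j}\sum_k\rho^{-2k}\varphi^*(r^k)\le\rho^{-|j|}\Gamma_0 .
\]
Since $f=\frac12-\frac{1-\kappa}2\sum_{j\ge1}\kappa^{j-1}\zeta^{-j}$ and $\rho>\kappa$, it follows that
\[
\int\chi\scp{\tilde u_i}{\tilde r}\ge-\frac{1-\rho}{\rho\theta}\,\Gamma_0,\qquad
\int f\scp{\tilde u_i}{\tilde r}\ge-\frac{1-\rho}{2(\rho-\kappa)}\,\Gamma_0 .
\]
The second bound also holds for $\bar f$. Both fractions are at most $2(1-\rho)/\theta$, because $1-\rho\le\theta/20$. Finally, $0\le\Gamma_0\le\sum_k\rho^{-2k}\scp{u_i^k}{a_i^k}$, so the values of $\Gamma_0$ for $i=1,2$ add up to at most $W^2/2$. Thus $\int Q_\zeta(\tilde w)\ge-\frac5\theta(1-\rho)W^2$, which implies \eqref{eq:IQC}.

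\emph{Step 2: every run has $W<\infty$.} For $\lambda\in[0,1]$ let $T_\lambda$ be the iteration map with the translated functions and with $\lambda\cB$ in place of $\cB$. Step~1 holds for all these maps with the same $\eta$. They fix $0$ and are uniformly Lipschitz, and the resolvent identity gives $\norm{T_\lambda z-T_{\lambda'}z}\le C|\lambda-\lambda'|\norm z$. By induction, such a bound also holds for each fixed power. Let $\Lambda$ be the set of all $\lambda$ for which every run has $W<\infty$.

For $\lambda=0$ we have $T_0z=z-\theta a$, and so
\[
\norm{T_0z}^2=\norm z^2-2\theta\big(\kappa\norm a^2+\scp ua\big)\le(1-\theta c_2)\norm z^2 .
\]
As $1-\theta c_2<1-2\eta\le\rho^2$, we get $0\in\Lambda$. The set $\Lambda$ is closed, because the bound of Step~1 passes to the limit in each partial sum of $W^2$.

To see that $\Lambda$ is open in $[0,1]$, let $\lambda\in\Lambda$. Step~1, applied from the index $k\le p$, gives $\rho^{-p}\norm{w^p}\le\eta^{-1}\rho^{-k}\norm{w^k}$. Squaring and summing over $k$ yields
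\[
(p+1)\rho^{-2p}\norm{w^p}^2\le\eta^{-4}\norm{w^0}^2 .
\]
Hence there is a $p$ with $\norm{T_\lambda^pz}\le\frac12\rho^p\norm z$ for all $z$. For $\lambda'$ close to $\lambda$ we then have $\norm{T_{\lambda'}^pz}\le\frac34\rho^p\norm z$, which implies $\lambda'\in\Lambda$.

We conclude that $1\in\Lambda$. Step~1 now gives $\rho^{-k}\norm{u^k}\le W\le\norm{z^0}/\eta$.
\end{proof}

\subsection{Choice of Parameters}

Optimizing over $\mu_G$ and $\mu_{F^*}$ gives the range \eqref{eq:new}. We show that no larger open range is possible in terms of $\gamma_G$, $\gamma_{F^*}$ and a bound on the mismatch.

\begin{theorem}\label{thm:sharp}
Let $\gamma_G,\gamma_{F^*},\delta,\tau,\theta$ be positive numbers with $\gamma_G\gamma_{F^*}>\delta^2$, and put $\mu=\min\{\gamma_G,\gamma_{F^*},\delta\}$. Consider the problems with these strong convexity constants and with $\norm{A-V}\le2\delta$.
\begin{enumerate}
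\item[(a)] If $\theta<2-\tau(\mu+\delta^2/\mu)$, then \eqref{eq:method} converges linearly for all of them.
\item[(b)] If $\theta>2-\tau(\mu+\delta^2/\mu)$, there is one with quadratic $G$ and $F^*$ and $\dim\cH=6$ for which \eqref{eq:method} is well defined and $(u^k)$ is unbounded for some $z^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry we may assume $\gamma_{F^*}\le\gamma_G$.

(a) If $\gamma_{F^*}>\delta$, apply Theorem~\ref{thm:large} with $\mu_G=\mu_{F^*}$ slightly above $\delta$. Otherwise take $\mu_{F^*}=\gamma_{F^*}=\mu$ and $\mu_G$ slightly above $\delta^2/\mu$, which is less than $\gamma_G$.

(b) After normalization the assumption reads $2-\theta<\mu+\delta^2/\mu$. Choose $\kappa'>0$ with $2-\theta<2\kappa'<\mu+\delta^2/\mu$. For $\omega\in\CC$ with $\re\omega=\kappa'$ put
\[
r=\sqrt{\delta^2/\mu^2-1},\qquad M=\frac{1+\gamma_{F^*}\omega}{\omega+\gamma_{F^*}},\qquad e=\frac{2\kappa'+Mr^2}{1+r^2}.
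\]
Let $X=\CC$ and $Y=\CC^2$, regarded as real spaces, and define
\[
Ax=x\,(Mr,\omega),\qquad Vx=Ax-e\,x\,(r,1).
\]
Let the imaginary part of $\omega$ tend to infinity. Then $Mr^2\to\mu r^2$, since either $r=0$ or $\mu=\gamma_{F^*}$. Therefore
\[
\norm{A-V}=\frac\mu\delta\,|2\kappa'+Mr^2|\longrightarrow\frac\mu\delta\Big(2\kappa'+\frac{\delta^2}\mu-\mu\Big)<2\delta .
\]
At the same time, the modulus of the scalar $V^*A$ tends to infinity. We can thus fix a nonreal $\omega$ for which $\norm{A-V}\le2\delta$ and $I+\cB$ is invertible.

For $h\ge\gamma_G$ let $G(x)=\frac h2|x|^2$ and $F^*(y',y'')=\frac{\gamma_{F^*}}2|y'|^2+\frac h2|y''|^2$. The iteration map $T_h$ is a complex $3\times3$ matrix. As $h\to\infty$, it tends to the map $T_\infty$ in which the resolvent of $\cA$ is $J=\diag(0,\frac1{1+\gamma_{F^*}},0)$. Take
\[
v=(1,r,1),\qquad u=\Big(0,\frac{\omega-1}{\omega+\gamma_{F^*}}\,r,0\Big),\qquad z=(\omega-1)(v-u)\ne0 .
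\]
Then $V^*(r,1)=\bar\omega-2\kappa'=-\omega$, so $-\cB v=(\omega,Mr,\omega)$. Coordinate by coordinate, this gives $Jz=u$ and $2u-z=(I+\cB)v$. Hence
\[
T_\infty z=\Big(1+\frac\theta{\omega-1}\Big)z .
\]
This eigenvalue has modulus greater than one, because $\re\omega>1-\theta/2$. By continuity, $T_h$ also has such an eigenvalue for large $h$. Starting from a corresponding eigenvector makes $(z^k)$ unbounded. For finite $h$ the proximal maps are invertible matrices, so $(u^k)$ is unbounded as well.
\end{proof}

The range \eqref{eq:new} always strictly contains \eqref{eq:old}. Indeed, $\mu+\delta^2/\mu$ is the minimum of $\mu_G+\mu_{F^*}$ subject to $0<\mu_G\le\gamma_G$, $0<\mu_{F^*}\le\gamma_{F^*}$ and $\mu_G\mu_{F^*}\ge\delta^2$. The numbers $(c_*+1/\gamma_G)^{-1}$ and $(c_*+1/\gamma_{F^*})^{-1}$ satisfy these constraints, and their sum is less than $2/c_*$.

\begin{example}
The tomography experiment in \cite{NS} has $\gamma_G=2$, $\gamma_{F^*}=0.1$, $\norm{A-V}\approx0.2945$ and $\theta=\frac12$, so it belongs to the case $\mu<\delta$. The upper bound on $\tau$ is about $2.28$ in \eqref{eq:old} and about $4.73$ in \eqref{eq:new}.
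\end{example}

\begin{example}
Let $\gamma_G=\gamma_{F^*}=1$ and $\delta=1-\varepsilon$, and let $\varepsilon\to0$ with $\norm\cB$ bounded. The convergence factor stated in \cite[Sec.~4.2]{NS} is at least $1-\frac4{27}\theta\tau\upsilon$. Their parameter $\upsilon$ is less than $\varepsilon$, and $\tau<c_*=\varepsilon/(1-\varepsilon)$. So that factor is $1-O(\varepsilon^2)$ for every admissible choice of parameters.

Theorem~\ref{thm:large} allows $\theta=1$ and $\tau=\frac12$ for all $\varepsilon$, and it gives the factor
\[
1-\frac\varepsilon{300\,(4+\norm\cB^2)} .
\]
For these parameters the order in $\varepsilon$ is optimal: with $X=Y=\mathbb R$, $A=-V=\delta$ and $G=F^*=\frac12|\cdot|^2$, the map $T$ has the eigenvalue $1-\frac{2\varepsilon}{3(1+\varepsilon)}$.
\end{example}

\section{Conclusion}\label{sec:concl}

Strong convexity of both functions is not needed for linear convergence of the primal-dual Douglas-Rachford method with an adjoint mismatch. On finite-dimensional classes given by strong convexity and smoothness constants, the existence of fixed points, condition \eqref{eq:C} and linear convergence for suitable parameters are equivalent. In the strongly convex case, \eqref{eq:new} is the largest open range of parameters that works for all problems with the given constants.

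We have not decided what happens on the boundary of \eqref{eq:new}, nor whether Theorem~\ref{thm:general} extends to $\theta\in(1,2)$. The numerical constant in Theorem~\ref{thm:large} is not optimized, and we claim a better rate than \cite{NS} only near the threshold.

\begin{thebibliography}{99}
\bibitem{Al} J.~H. Alcantara. Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions. arXiv:2611.20523, 2026.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. 2nd ed., Springer, 2017.
\bibitem{BLR} R.~Boczar, L.~Lessard and B.~Recht. Exponential convergence bounds using integral quadratic constraints. \emph{Proc. IEEE Conf. Decision and Control}, 2015.
\bibitem{CCPS} E.~Chouzenoux, A.~Contreras, J.-C. Pesquet and M.~Savanier. Convergence results for primal-dual algorithms in the presence of adjoint mismatch. \emph{SIAM J. Imaging Sci.} 16, 2023.
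\bibitem{DP} M.~N. Dao and H.~M. Phan. Adaptive Douglas-Rachford splitting algorithm for the sum of two operators. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{DBGLD} C.~Dirren, M.~Bianchi, P.~D. Grontas, J.~Lygeros and F.~D\"orfler. Contractivity and linear convergence in bilinear saddle-point problems: an operator-theoretic approach. arXiv:2410.14592, 2024.
\bibitem{EPLP} B.~Evens, P.~Pas, P.~Latafat and P.~Patrinos. Convergence of the preconditioned proximal point method and Douglas-Rachford splitting in the absence of monotonicity. arXiv:2305.03605, 2023.
\bibitem{GB} P.~Giselsson and S.~Boyd. Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control} 62, 2017.
\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
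\bibitem{LS} D.~A. Lorenz and F.~Schneppe. Chambolle-Pock's primal-dual method with mismatched adjoint. \emph{Appl. Math. Optim.} 87, 2023.
\bibitem{MR} A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control} 42, 1997.
\bibitem{NS} E.~Naldi and F.~Schneppe. The influence of an adjoint mismatch on the primal-dual Douglas-Rachford method. arXiv:2503.24141, 2025.
\bibitem{NAG} M.~Nilsson, A.~\AA kerman and P.~Giselsson. Extending Douglas-Rachford splitting for convex optimization. arXiv:2511.19637, 2025.
\bibitem{OV} D.~O'Connor and L.~Vandenberghe. Primal-dual decomposition by operator splitting and applications to image deblurring. \emph{SIAM J. Imaging Sci.} 7, 2014.
\bibitem{PD} A.~Packard and J.~Doyle. The complex structured singular value. \emph{Automatica} 29, 1993.
\bibitem{PR} J.-C. Pesquet and F.~Rold\'an. Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems. arXiv:2608.22687, 2026.
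\bibitem{Sa} M.~Santamaria. Sharp convergence of extended Douglas-Rachford splitting with variable relaxation. arXiv:2611.29137, 2026.
\bibitem{Yuan} Y.~Yuan. On a subproblem of trust region algorithms for constrained optimization. \emph{Math. Program.} 47, 1990.
\bibitem{ZF} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control} 6, 1968.
\end{thebibliography}

\end{document}
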